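# Dimensionality reduction: optimal moments of distortion beyond the phase transition

Claude

*Autonomous unpublished manuscript*

## Abstract

An embedding into low dimension is often judged by the moments of its pairwise distortion. Bartal, Fandina and Neiman analyzed these moments for the Johnson-Lindenstrauss (JL) transform into $k$ dimensions and found a phase transition at $q=k$. Above it, the $q$-th moment grows polynomially in the number of points $n$, and their upper and lower bounds differ by a polynomial factor.

We show that in this range the JL transform is not optimal, and neither is any linear method. For every fixed $k$ we construct a nonlinear correction of the JL transform whose $\ell_q$-distortion is at most $n^{1/k-1/q+o(1)}$ for all $q>k$ simultaneously, in place of $n^{2/k-2/q}$. The moments below $k$ change only by $o(1)$. The new exponent is optimal for every $k$.

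When only one moment matters we do better still. We determine the optimal exponent for all $q>k$ when $k$ is even, and for $k<q\le 3k$ when $k$ is odd. For even $k$ this reveals a second phase transition at $q=3k$. If the pairs may be weighted, the same holds with $2k$ in place of $3k$.

## 1 Introduction

*Metric dimensionality reduction* represents a data set by a few coordinates while approximately keeping its distances. If the number of coordinates is constant, some distances must be badly distorted. The moments of the distortion measure how severe and how frequent these errors are, and interpolate between the average case and the worst case.

**Moments of distortion.** Let $(X,d)$ be an $n$-point metric space and let $f:X\to\ell_2^k$ be an embedding. For $x\ne y$ put

$$expans_f(x,y)=\frac{\|f(x)-f(y)\|_2}{d(x,y)},\qquad contr_f=\frac1{expans_f},\qquad dist_f=\max\{expans_f,contr_f\}.$$

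**Definition 1** ($\ell_q$-distortion (1; 5)). *For a distribution $\Pi$ on pairs, $\ell_q\text{-}dist^{(\Pi)}(f)$, $\ell_q\text{-}expans^{(\Pi)}(f)$ and $\ell_q\text{-}contr^{(\Pi)}(f)$ are the $L_q(\Pi)$ norms of these three functions. We omit $\Pi$ when it is uniform.*

Bartal, Fandina and Neiman (5) posed the following question.

**Problem 1** ($(k,q)$-Dimension Reduction). *How small an $\ell_q$-distortion can be guaranteed when $n$ Euclidean points are embedded into $\ell_2^k$? What can one embedding guarantee for all $q$ at once?*

Their main theorem concerns the Gaussian JL transform $G(x)=Tx/\sqrt k$, where $T$ has independent standard normal entries (11; 9). Its $\ell_q$-distortion is bounded independently of $n$ for $q<k$, and is $O((\log n)^{1/k})$ for $q=k$. For $q>k$ their results leave two polynomial gaps, which are the subject of this paper.

**All moments simultaneously.** For $q>k$ the JL bound is $n^{2/k-2/q}$, up to a logarithmic factor (5, Theorems 1 and 55). The lower bound for embeddings of bounded average distortion is $\Omega(n^{1/k-1/q})$ (5, Theorem 77). Our Theorem 1 attains the smaller exponent in every fixed dimension, while keeping the JL guarantees for $q\le k$.

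**A single moment.** For a given $q>k$, rescaling the JL transform gives $O(n^{1/k-1/q})$ (5, Theorem 51). The lower bound of (5, Claim 7) has exponent

$$\max\Big\{\frac1{2k}-\frac1{2q},\ \frac1{2\lceil k/2\rceil}-\frac2q\Big\}.$$

We improve the upper bound polynomially for all $k<q<\infty$. We match the lower exponent whenever $k$ is even or $q\le3k$. For example, the optimal sixth moment in the plane is $n^{1/6+o(1)}$, whereas the JL bound is $n^{1/3}$. For arbitrary $\Pi$ the answer is different, and we prove a new lower bound to establish it. For a single large moment in odd dimension our bounds do not meet.

**Related work.** Bartal, Fandina and Larsen (4) proved that the JL dimension is optimal, up to a constant factor, for $\ell_q$-distortion $1+\epsilon$. This concerns the range below the phase transition. The dimension needed for worst case distortion $1+\epsilon$ is studied in (12; 10). For fixed $k$, Matoušek (13) proved worst case bounds of $n^{2/k}$, up to logarithms, and $\Omega(n^{1/\lceil k/2\rceil})$. Our weighted lower bound adapts his topological argument. Average distortion in the sense of a ratio of averages, as in (17), is a different measure.

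Our construction uses several known tools: padded partitions and contraction of short distances (3; 7; 8), random multiples of the distance to a cluster boundary (16; 1), and colorings of nets (2). Reusing a fixed set of coordinates at all scales is in the spirit of (15). The new ingredients are a rounding step that acts only near collisions, and the analysis of its cost.

Throughout, $k$ is fixed and $n$ is large. Asymptotic notation may depend on the parameters declared fixed, but never on $X$ or $\Pi$. The upper bounds are proved in the appendices.

## 2 On the limitations of linear maps

We first show that no choice of matrix improves the JL exponents, even if it depends on the data.

**Claim 1.** *There is an $n$-point set $X\subset\ell_2^{k+1}$ such that every linear map $f$ into $\ell_2^k$ has $\ell_1\text{-}expans(f)\cdot\ell_q\text{-}contr(f)=\Omega(n^{2/k-2/q})$, for all $q\ge1$.*

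*Proof.* Let $N=\Theta(n^{1/k})$ be an integer, with a small enough constant. For each $i\le k+1$, put into $X$:

- the points $a\in N^{-1}\mathbb Z^{k+1}\cap[-1,1]^{k+1}$ with $a_i=1$;
- the points $b\in N^{-2}\mathbb Z^{k+1}\cap[0,1/N]^{k+1}$ with $b_i=0$;
- any $N^k$ points on the $i$-th axis.

Add arbitrary points to reach size $n$. A constant fraction of the pairs is parallel to each axis, so $\ell_1\text{-}expans(f)=\Omega(\|f\|)$, where $\|f\|$ is the operator norm.

Choose $u\in\ker f$ and $i$ with $u_i=\|u\|_\infty=1$. Round $u$ up to a point $a$ of the first kind, and round $a-u$ to a point $b$ of the second kind. Then $\|a-b\|_2\ge1$, while $\|f(a)-f(b)\|_2=\|f(a-b-u)\|_2=O(\|f\|/N^2)$. This pair has weight at least $n^{-2}$. $\square$

Thus linear maps have $\ell_q$-distortion $\Omega(n^{1/k-1/q})$ on this set, and $\Omega(n^{2/k-2/q})$ if their average distortion is bounded.

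## 3 Euclidean dimension reduction: moment analysis of a corrected JL transform

**Theorem 1.** *Fix $k\ge1$ and $q_0<k$. For every $n$-point set $X\subset\ell_2$ there is a random embedding $f:X\to\ell_2^k$, constructed from the JL transform $G$, with the following property. For any $\Pi$, with probability at least $0.9$, the following upper bounds on $\ell_q\text{-}dist^{(\Pi)}(f)$ hold for all $q$ simultaneously:*

| $1\le q\le q_0$ | $q_0<q\le k$ | $k<q\le\infty$ |
|---|---|---|
| $\ell_q\text{-}dist^{(\Pi)}(G)+o(1)$ | $O\big((\log n)^{1/k}\big)$ | $O\big((\log n)^{1/q}\big)\cdot n^{(1+o(1))\left(\frac1k-\frac1q\right)}$ |

By Claim 2 below, the exponent $1/k-1/q$ is optimal among all embeddings of average distortion $n^{o(1)}$.

**Optimizing a single moment.** It is convenient to allow different moments for expansion and contraction.

**Theorem 2.** *Fix $k\ge1$, $1\le p<\infty$ and $k\le q\le\infty$. Let $c=2$ if $\Pi$ is uniform, and $c=1$ otherwise. Every $n$-point set $X\subset\ell_2$ has an embedding $f:X\to\ell_2^k$ with*

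$$\ell_p\text{-}expans^{(\Pi)}(f)\le n^{o(1)},\qquad \ell_q\text{-}contr^{(\Pi)}(f)\le n^{\max\left\{\frac1k-\frac1q,\ \frac2k-\frac2q-\frac cp\right\}+o(1)}.$$

The $\ell_q$-distortion is always at least the geometric mean of the $\ell_q$-expansion and the $\ell_q$-contraction. After rescaling to make these two equal, it is at most twice that mean. Taking $p=q$ in Theorem 2 and in the lower bounds of Section 4 therefore gives the following.

**Corollary 1.** *Fix $k<q<\infty$. Every $n$-point set $X\subset\ell_2$ embeds into $\ell_2^k$ with $\ell_q$-distortion at most $n^{\alpha+o(1)}$, where $\alpha$ is given by:*

| Distribution | First range | Second range |
|---|---|---|
| uniform | $\frac1{2k}-\frac1{2q}$ for $q\le3k$ | $\frac1k-\frac2q$ for $q\ge3k$ |
| arbitrary $\Pi$ | $\frac1{2k}-\frac1{2q}$ for $q\le2k$ | $\frac1k-\frac3{2q}$ for $q\ge2k$ |

*The exponents are optimal in the first range for every $k$, and in the second range for every even $k$.*

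**Trading contraction for expansion.** Both theorems come from one family of embeddings. A parameter $\gamma$ controls how much of the rare, large contraction of $G$ is converted into rare expansion. We write $E[Y;\mathcal E]$ for $E[Y\mathbf 1_{\mathcal E}]$.

**Theorem 3.** *Fix $k\ge1$ and $0<\gamma\le1$, and let $X\subset\ell_2$ have $n$ points. There are an event $\mathcal E$ of probability $1-o(1)$, a random embedding $f:X\to\ell_2^k$ defined on $\mathcal E$, and random variables $w_x\ge1$, $v_{xy}>0$ with $E[w_x^k;\mathcal E]\le2$ and $E[v_{xy}^k;\mathcal E]\le1$, such that for every pair $x\neq y$:*

*(a) On $\mathcal E$, $\ expans_f(x,y)\le n^{o(1)}\min\{w_x,w_y,n^{1/k}\}^\gamma$.*

*(b) On $\mathcal E$, $\ contr_f(x,y)\le n^{o(1)}\min\{v_{xy},\,n^{\gamma/k}v_{xy}^{1-\gamma}\}$.*

*(c) For all $\lambda\ge1$, $\ \Pr[\mathcal E,\ dist_f(x,y)\ge\lambda]=O(\lambda^{-k})$.*

*(d) With probability $1-o(1)$, $\ |expans_f(x,y)-expans_G(x,y)|=o(1)$.*

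The construction starts from $G$ and proceeds from coarse scales to fine ones. A *collision* is a pair contracted by somewhat more than $n^{1/k}$. Only a few mutually distant points can collide at one place, so they can be told apart by a few colors.

Near a collision we round each coordinate to a grid whose shift depends on the color. The rounding is interpolated across thin zones around cluster boundaries. The collision then survives only if, in each of the $k$ coordinates, one of its endpoints lies in such a zone. Up to logarithms, we lose a factor $\Lambda$ in expansion, near collisions only, and gain a factor $\Lambda^{-k}$ in their probability.

## 4 Tight lower bounds: $q>k$

The first bound is essentially that of (5, Claim 74 and Theorem 77). We include a direct proof.

**Claim 2.** *Every embedding $f$ of the $n$-point equilateral space into $\ell_2^k$ has $\ell_1\text{-}expans(f)\cdot\ell_q\text{-}contr(f)=\Omega(n^{1/k-1/q})$, for all $q\ge1$.*

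*Proof.* Let all distances be $1$ and put $M=\ell_1\text{-}expans(f)$. Some image has average distance at most $M$ to the others, so a cube of side $4M$ contains at least $n/2$ images. Divide it into at most $n/4$ cubes of side $O(Mn^{-1/k})$. At least $n/4$ pairs share a small cube, and each has contraction $\Omega(n^{1/k}/M)$. $\square$

### 4.1 Second phase transition: a topological lower bound

**Claim 3.** *Let $m=\lceil k/2\rceil$. There are an $n$-point set $X\subset\ell_2$ and a distribution $\Pi$ such that every embedding $f:X\to\ell_2^k$ satisfies, for all $1\le p,q\le\infty$,*

$$\ell_p\text{-}expans^{(\Pi)}(f)\cdot\ell_q\text{-}contr^{(\Pi)}(f)=\Omega\big(n^{\frac1m-\frac2q-\frac1p}\big).$$

*For the uniform distribution the same holds with $2/p$ in place of $1/p$.*

*Proof.* Let $\Sigma$ be the set of probability vectors in $\mathbb R^{2m+3}$ with at most $m+1$ nonzero entries. The van Kampen–Flores theorem (14, Section 5.1) states that every continuous map $\Sigma\to\mathbb R^{2m}$ identifies two points with disjoint supports.

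Let $X_0=\Sigma\cap N^{-1}\mathbb Z^{2m+3}$, where $N=\Theta(n^{1/m})$ is chosen so that $|X_0|\le n$. Add arbitrary points to obtain $X$. Every point of $\Sigma$ is within $\delta=\sqrt{m+1}/N$ of $X_0$. Call a pair in $X_0$ *short* if its distance is at most $3\delta$. There are $\Theta(n)$ short pairs. Let $\Pi$ be the equal mixture of the uniform distributions on short pairs and on all pairs.

Let $M$ be the largest expansion of a short pair. For $\xi\in\Sigma$, let $\bar f(\xi)$ be the average of the $f(x)$, $x\in X_0$, with weights $(2\delta-\|\xi-x\|_2)_+$. The map $\bar f$ is continuous, and $\|\bar f(\xi)-f(x)\|_2\le3\delta M$ for a point $x\in X_0$ nearest to $\xi$.

Since $k\le2m$, the theorem gives two points of $X_0$ at distance $\Omega(1)$ whose images are within $6\delta M$. Under both distributions, the $\ell_q$-contraction is therefore $\Omega(n^{1/m-2/q}/M)$. The $\ell_p$-expansion is $\Omega(Mn^{-1/p})$ under $\Pi$, and $\Omega(Mn^{-2/p})$ under the uniform distribution. $\square$

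The uniform case also follows from (13), as in (5, Claim 73). Together, Claims 2 and 3 show that the tradeoff in Theorem 2 is optimal for every even $k$.

## 5 Embedding general metrics

Every $n$-point metric embeds into $\ell_2$ with distortion $O(\log n)$ (6). Hence Theorem 2 and Corollary 1 hold unchanged for all finite metrics. Taking $q=\infty$ in Theorem 2 and rescaling gives a bound in the non-contractive setting of (1).

**Corollary 2.** *Fix $k\geq1$ and $1\le p<\infty$. Every $n$-point metric has a non-contractive embedding into $\ell_2^k$ with $\ell_p$-distortion at most $n^{\max\{1/k,\ 2/k-2/p\}+o(1)}$. The exponent is optimal if $k$ is even or $p\le2k$.*

## 6 Discussion

The transition at $q=k$ is also the point where linear methods start to lose polynomial factors. Above it, a correction that barely affects a typical distance gives the optimal simultaneous exponent in every dimension.

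We have not determined the best single-moment exponent for odd $k$ in the second range of Corollary 1. Our results are also asymptotic for fixed $k$. Removing the $n^{o(1)}$ factors, and obtaining a good dependence on $k$, would be needed for practical use.

## A The embedding

### A.1 Parameters and basic tools

We write $|\cdot|$ for the maximum norm on $\mathbb R^k$. The distance to the empty set is $\infty$. Set

$$h=\lceil32\log_2n\rceil,\quad \chi=h^3,\quad B=e^{(\log n)^{3/4}},\quad Q=e^{(\log n)^{1/2}},\quad K=B^{1-\gamma}Q,\quad \Lambda=B^\gamma,$$

$$\mu=(40h^4/K)^k,\qquad \sigma=(h/\Lambda)^k,\qquad z=\frac1{2\mu\sigma}=\frac12\Big(\frac{BQ}{40h^5}\Big)^k.$$

Here $K$ is the ratio between consecutive scales. The numbers $\mu$ and $\sigma$ will bound the probability that a pair stays close through a noise step and a rounding step, respectively.

Let $\tau_0$ be the least integer with $n\mu^{\tau_0}\le z^{-4}$, and let $\tau$ be the least integer with $K^\tau\ge z^4K^{\tau_0}$. Both $K$ and $\Lambda$ exceed any fixed power of $h$. Moreover $\mu=K^{-k+o(1)}$ and $z=n^{o(1)}$. It follows that

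$$K^\tau=n^{1/k+o(1)},\qquad \tau=O(\sqrt{\log n}),\qquad z\ge\max\{K^k,\ (5\Lambda)^{k/\gamma},\ (40h^5)^{3k\tau}\}.\tag{A.1}$$

**Lemma 1** (Padded partitions (7; 8)). *For a pseudometric $D$ on $X$ and $\Delta>0$, there is a random partition $P$ into clusters of diameter at most $\Delta$ such that $\Pr[D(x,X\setminus P(x))<\varepsilon\Delta]\le h\varepsilon/2$ for all $x$ and $\varepsilon>0$.*

*Proof.* Choose $R$ uniformly in $[\Delta/4,\Delta/2]$ and order $X$ randomly. Assign each point to the first point within distance $R$ of it.

Let $y$ be the first point within $R+\varepsilon\Delta$ of $x$. The ball of radius $\varepsilon\Delta$ about $x$ can be split only if $|R-D(x,y)|\le\varepsilon\Delta$. The probability that this happens with $y$ the $i$-th nearest point to $x$ is at most $8\varepsilon/i$. Sum over $i\le n$. $\square$

**Lemma 2** (Noise). *For every $t>0$ there is a random map $\eta:X\to\mathbb R^k$ such that:*

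1. *$|\eta(x)|\le t/(4\chi)$.*
2. *$|\eta(x)-\eta(y)|\le2d(x,y)/h^2$, and $\eta(x)=\eta(y)$ if $d(x,y)\le t/(4n)$.*
3. *If $x,y_1,\dots,y_m$ are pairwise at distance at least $t$, then for all $c_i\in\mathbb R^k$ and $r>0$,*
$$\Pr\big[\,|\eta(y_i)-\eta(x)-c_i|\le r\text{ for all }i\,\big]\le(4h^4r/t)^{km}.$$

*Proof.* Replace all distances at most $t/(4n)$ by zero, and let $d'$ be the resulting shortest path pseudometric. Then $d-t/4\le d'\le d$.

Apply Lemma 1 to $d'$ with $\Delta=t/4$, independently $h$ times. Since $n2^{-h}<1$, we can fix $h$ partitions so that each $x$ has $d'(x,X\setminus P(x))\ge t/(4h)$ in at least one of them. Give each cluster $C$ of each partition $P$ an independent uniform vector $U_{P,C}\in[-1,1]^k$, and put

$$\eta(x)=\frac t{4h^4}\sum_P\min\Big\{1,\ \frac{4h}t\,d'(x,X\setminus P(x))\Big\}\,U_{P,P(x)}.$$

Each summand has norm at most $1$ and is $(8h/t)$-Lipschitz with respect to $d'$. This gives the first two items.

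For the third, choose for each $y_i$ a cluster in which its minimum equals $1$. Clusters have $d$-diameter at most $t/2$, so this cluster contains none of the other listed points. Condition on the vectors of all unchosen clusters. Then $\eta(x)$ is fixed, and the $\eta(y_i)$ are independent and uniform in cubes of side $t/(2h^4)$. $\square$

Put $t_j=K^{-j}$, and let $\eta_j$ be independent maps given by Lemma 2 with $t=t_j$. For a pair at distance $d$, at most $h$ scales satisfy $d\le t_j<4nd$. Use item 2 for $t_j\ge d$ and item 1 for $t_j<d$ to get

$$\sum_j|\eta_j(x)-\eta_j(y)|\le3d(x,y)/h.\tag{A.2}$$

### A.2 The construction

Let $b(x,y)$ be the least $j$ with $t_j\le d(x,y)$. The *age* of the pair at stage $j$ is $j-b(x,y)$. Thus the age is at least $a$ exactly when $d(x,y)\ge K^at_j$.

Choose $\omega$ uniformly in $[1/2,1]$, with $G$, $\omega$ and the $\eta_j$ independent. Let $j_0=\min_{x\ne y}b(x,y)$ and $f_{j_0}=G$. At stage $j\ge j_0$ we are given $f_j$. We call a pair

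- *close* if $|f_j(x)-f_j(y)|\le10t_j$;
- a *collision* if $|f_j(x)-f_j(y)|\le5t_j$ and $d(x,y)\ge\omega K^{\tau+1}t_j$.

Let $S_j$ be the set of points that belong to a collision. Define the metric

$$D_j(x,y)=\max\{|f_j(x)-f_j(y)|,\ K^{-\tau_0}d(x,y)\}.$$

The stage has three steps.

**Coloring.** If there are $h+1$ points all of whose pairs are close and of age at least $\tau_0$, abort. Otherwise let $Z\subseteq X$ be a maximal set with pairwise $D_j$-distances greater than $t_j$. As we did not abort, a cube of side $t_j$ contains the images of at most $h$ points of $Z$. Since $18^kh<\chi$, we can greedily color $Z$ by $\mathbb Z_\chi$ so that points with images within $9t_j$ get different colors.

**Rounding.** Do the following independently for each coordinate $i\le k$. Draw a partition $P_i$ from Lemma 1 for $D_j$, with $\Delta=t_j$. For each cluster $C$ choose $x_C\in C$ and $\nu_C\in Z$ with $D_j(x_C,\nu_C)\le t_j$. Then draw a uniform permutation $\theta_i$ of the colors. Let $g_i(C)$ be a point nearest to $f_{j,i}(x_C)$ in the grid

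$$t_j\big(\mathbb Z+\theta_i(\mathrm{color}(\nu_C))/\chi\big).$$

Put

$$\phi(x)=\big(1-D_j(x,S_j)/t_j\big)_+,\qquad \psi_i(x)=\min\{1,\ \Lambda D_j(x,X\setminus P_i(x))/t_j\},$$

$$u_{j,i}(x)=\phi(x)\psi_i(x)\big(g_i(P_i(x))-f_{j,i}(x)\big),\qquad f'_j=f_j+u_j.$$

A collision is *unresolved* if $|f'_j(x)-f'_j(y)|<t_j/\chi$.

**Noise.** Set $f_{j+1}=f'_j+\eta_j$.

If the process never aborts, its output is $f=\lim_jf_j$. Any event that mentions $f_j$ is understood to include that $f_j$ is defined.

**Lemma 3** (Rounding).

1. *$|u_j(x)|\le2t_j$ and $|u_j(x)-u_j(y)|\le4\Lambda D_j(x,y)$.*
2. *If $u_j(x)\ne0$, there is a collision $(x',y')$ with $D_j(x,x')<t_j$.*
3. *Given the history before stage $j$, a collision $(x,y)$ is unresolved with probability at most $\sigma$. For every $\rho>0$ it satisfies $|f'_j(x)-f'_j(y)|\le\rho t_j$ with probability at most $(h/\Lambda+3\rho)^k$.*

*Proof.* We have $|g_i(P_i(x))-f_{j,i}(x)|\le2t_j$. Within a cluster, $\phi\psi_i$ is $((\Lambda+1)/t_j)$-Lipschitz with respect to $D_j$, so $u_{j,i}$ is $(2\Lambda+3)$-Lipschitz. If $x,y$ lie in different clusters, then $|u_{j,i}(x)|$ and $|u_{j,i}(y)|$ are each at most $2\Lambda D_j(x,y)$. This proves item 1. Item 2 follows from the definition of $\phi$.

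For a collision, $\phi(x)=\phi(y)=1$ and $D_j(x,y)>4t_j$. The points $\nu_{P_i(x)}$ and $\nu_{P_i(y)}$ are within $2t_j$ of $x$ and $y$, respectively. They are therefore distinct and have images within $9t_j$, so their colors differ.

By Lemma 1, $\psi_i(x)=\psi_i(y)=1$ except with probability $h/\Lambda$. Given such a partition, $\chi(f'_{j,i}(x)-f'_{j,i}(y))/t_j$ is an integer, uniformly distributed among the nonzero residues modulo $\chi$. Its absolute value is at least $1$, and is at most $\rho\chi$ with probability at most $2\rho\chi/(\chi-1)\le3\rho$. Independence of the coordinates gives item 3. $\square$

Summing the later displacements shows that the limit exists and that

$$|f(x)-f_j(x)|\le3t_j,\qquad |f(x)-f'_j(x)|\le t_j/(3\chi).\tag{A.3}$$

## B Analysis of close pairs

Suppose a pair is close at stage $j+1$. Then

$$|f'_j(x)-f'_j(y)|\le10t_{j+1}+\frac{t_j}{2\chi}<\frac{t_j}\chi,\qquad\text{and so}\qquad|f_j(x)-f_j(y)|\le5t_j.\tag{B.1}$$

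Hence a close pair was close at every earlier stage. It was also an unresolved collision at every earlier stage $j$ with $d(x,y)\ge\omega K^{\tau+1}t_j$. This includes every earlier stage at which its age exceeded $\tau$.

**Lemma 4** (Survival). *Let $x,y_1,\dots,y_m\in X$ and let $j_0\le b_i\le j_i$ be integers. Suppose that for every $s$, the point $x$ and the points $y_i$ with $b_i\le s<j_i$ are pairwise at distance at least $t_s$. Let $M$ be the number of stages $s$ with $b_i+\tau<s<j_i$ for some $i$. Then*

$$\Pr\big[(x,y_i)\text{ is close at stage }j_i\text{ for all }i\ \big|\ \omega\big]\le\mu^{\sum_i(j_i-b_i)}\sigma^M.$$

*Proof.* Reveal the steps in order. At each of the $M$ stages, a specified pair must be an unresolved collision. This has conditional probability at most $\sigma$. At the noise step of stage $s$, all pairs $(x,y_i)$ with $b_i\le s<j_i$ must end within $10t_{s+1}$. If there are $m_s$ such pairs, Lemma 2 bounds the conditional probability by $\mu^{m_s}$. Multiply these bounds. $\square$

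Let $A_{xy}$ be the largest positive age at which $(x,y)$ is close, or $0$ if there is none. By Lemma 4 it is almost surely finite, and

$$\Pr[A_{xy}\ge a]\le\pi_a:=\mu^a\sigma^{(a-\tau-1)_+}.\tag{B.2}$$

Call $x$ *exposed* at stage $j$ if it belongs to a close pair of age at least $\tau$. Let $L_x$ be the number of stages at which $x$ is exposed. The next lemma controls this number regardless of how many scales $X$ has.

**Lemma 5** (Exposure). *$E[z^{L_x};L_x\ge1]\le2/z$.*

*Proof.* Let $j_1$ be the last stage at which $x$ is exposed, let $y_1$ be a partner that witnesses this, and put $b_1=b(x,y_1)$. Inductively, let $j_{i+1}$ be the last exposed stage that is at most $b_i+\tau-2$. Let $y_{i+1}$ be a partner at that stage and put $b_{i+1}=b(x,y_{i+1})$. Stop when no such stage exists, after $m$ steps in total.

Write $j_i=b_i+\tau+e_i$, where $e_i\ge0$. The intervals $[b_i+\tau-1,j_i]$ are disjoint and cover all exposed stages. Thus $L_x\le\sum_i(e_i+2)$.

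Also $b_{i+1}\le j_{i+1}-\tau\le b_i-2$. For $l>i$ this gives

$$d(y_i,y_l)\ge d(x,y_l)-d(x,y_i)\ge(K^2-K)t_{b_i}\ge t_{b_i}.$$

So Lemma 4 applies, with $M\ge\sum_i(e_i-1)$. Each possible sequence $(y_i,e_i)_{i\le m}$ therefore occurs with probability at most $\prod_i\mu^{\tau+e_i}\sigma^{e_i-1}$. Since $\mu\sigma z=1/2$ and $n\mu^\tau\le z^{-4}$,

$$E[z^{L_x};L_x\ge1]\le\sum_{m\ge1}\Big(n\sum_{e\ge0}\mu^{\tau+e}\sigma^{e-1}z^{e+2}\Big)^m=\sum_{m\ge1}\big(4\mu\cdot n\mu^\tau z^3\big)^m\le\frac2z.\qquad\square$$

**The good event.** Let $\mathcal E$ be the event that the process never aborts and that, for all $x\neq y$,

$$\pi_{A_{xy}}\ge n^{-3},\qquad z^{L_x}\le hn,\qquad expans_G(x,y)\le h.$$

**Lemma 6.** *$\Pr[\mathcal E]=1-o(1)$. On $\mathcal E$, every pair has $A_{xy}\le3\tau$ and $(A_{xy}-\tau)_+=O((\log n)^{1/4})$.*

*Proof.* Fix $h+1$ points and let $b$ be the largest value of $b(\cdot,\cdot)$ among their pairs. If they cause an abort, they are pairwise close at stage $b+\tau_0$. By Lemma 4, the probability of aborting is at most $n^{h+1}\mu^{h\tau_0}\le nz^{-4h}=o(1)$.

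The other three conditions fail with probability at most $1/n$, $2/h$ and $o(1)$. These follow by a union bound from (B.2), Lemma 5 and the Gaussian tail, respectively. The bounds on $A_{xy}$ follow from $\pi_{A_{xy}}\ge n^{-3}$, since $\mu^\tau\le1/n$ and $\log(1/\sigma)=\Omega((\log n)^{3/4})$. $\square$

## C Expansion and contraction: proof of Theorem 3

**Lemma 7** (Expansion). *If $u_j(x)\ne0$ and $D_j(x,y)\le t_j$, then $x$ and $y$ are both exposed at stage $j$. If the process never aborts, then*

$$|f(x)-f(y)|\le7(5\Lambda)^{\min\{L_x,L_y\}}\big(|G(x)-G(y)|+2d(x,y)\big).$$

*Proof.* By Lemma 3, both points are within $D_j$-distance $2t_j$ of $x'$, for some collision $(x',y')$. Each of them therefore forms a close pair with $y'$, at distance at least $(\omega K^{\tau+1}-2K^{\tau_0})t_j\ge K^\tau t_j$. This proves the first statement.

Let $s$ be the first stage with $D_s(x,y)>t_s$. It exists because $D_j\ge K^{-\tau_0}d$. At a stage $j<s$, rounding changes $D_j(x,y)$ only if both points are exposed, and then multiplies it by at most $1+4\Lambda\le5\Lambda$. The noise adds at most $|\eta_j(x)-\eta_j(y)|$. By (A.2),

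$$D_s(x,y)\le(5\Lambda)^{\min\{L_x,L_y\}}\big(|G(x)-G(y)|+2d(x,y)\big).$$

Finally, (A.3) gives $|f(x)-f(y)|\le D_s(x,y)+6t_s\le7D_s(x,y)$. $\square$

The next lemma shows that the corrections cost only a constant factor in the Gaussian small ball estimate. This is what preserves the moments $q\le k$.

**Lemma 8** (Small balls). *For $0<\varepsilon\le1$, $\ \Pr[\mathcal E,\ |f(x)-f(y)|\le\varepsilon d(x,y)]=O(\varepsilon^k)$.*

*Proof.* Call the event $\mathcal A$. Write $d=d(x,y)$, $b=b(x,y)$ and $r=\varepsilon d$. Choose $j$ with $t_{j+1}<r\le t_j$, so that $j+1\ge b$, and put $a=(j-b)_+$. By (A.3), on $\mathcal A$ we have

$$|f_i(x)-f_i(y)|\le r+6t_i\qquad\text{for all }i\ge j_0.\tag{C.1}$$

In particular, if $a>0$ the pair is close at stage $j$. By Lemma 6 we may assume $a\le3\tau$. As $\varepsilon>K^{-a-2}$, (A.1) gives

$$\mu^a\le(40h^4)^{3k\tau}K^{2k}\varepsilon^k\le z^3\varepsilon^k.$$

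Let $s$ be the first stage with $d\ge\omega K^{\tau+1}t_s$. It depends only on $\omega$ and lies in $\{b+\tau,b+\tau+1\}$. Call $\omega$ *marginal* if

$$d>(\omega K^{\tau+1}-2K^{\tau_0})t_{s-1}.$$

Since $d<\omega K^{\tau+1}t_{s-1}$, marginal values lie in two intervals of length $2K^{\tau_0-\tau-1}$. They have probability at most $z^{-4}$. We cover $\mathcal A$ by three cases.

*Case 1: $\omega$ is marginal.* By Lemma 4 this contributes at most $z^{-4}\mu^a\le\varepsilon^k$.

*Case 2: $\omega$ is not marginal, and $u_i(x)\ne0$ or $u_i(y)\ne0$ for some $i<s$.* Suppose $u_i(x)\ne0$. Lemma 3 gives a point $y'$ such that $(x,y')$ is close at stage $i$ and

$$d(x,y')\ge(\omega K^{\tau+1}-K^{\tau_0})t_i\ge d+K^{\tau_0}t_i.$$

So $y'$ is at distance at least $K^{\tau_0}t_i$ from both $x$ and $y$. With $b'=\max\{b(x,y'),b(y,y')\}$ we get $b'+\tau_0\le i$, and hence $(x,y')$ is close at stage $b'+\tau_0$.

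Apply Lemma 4 to $y'$ on the interval from $b'$ to $b'+\tau_0$, and also, if $a>0$, to $y$ on the interval from $b$ to $j$. Summing over $y'$ and the two endpoints, this case contributes at most $2n\mu^{\tau_0+a}\le\varepsilon^k$.

*Case 3: $u_i(x)=u_i(y)=0$ for all $i<s$.* Condition on $\omega$. For $j_0\le i\le s$, the vector $f_i(x)-f_i(y)$ in this case equals

$$W_i=G(x)-G(y)+\sum_{j_0\le l<i}(\eta_l(x)-\eta_l(y)).$$

The noise is independent of $G$, so $W_i$ has density $O(d^{-k})$. If $j<s$, then (C.1) requires $|W_{j+1}|\le7r$, which has probability $O(\varepsilon^k)$.

Suppose $j\ge s$, and put $\rho=r/t_s\le1$. Now (C.1) requires $|W_s|\le7t_s$. This has probability $O((t_s/d)^k)$ and is decided before stage $s$. It remains to show that, given the history before stage $s$, the event $\mathcal A$ has probability $O(\rho^k)$.

We may assume $\rho\le1/2$. On $\mathcal A$, (A.3) gives

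$$|f'_s(x)-f'_s(y)|\le\Big(\rho+\frac2{3\chi}\Big)t_s\le t_s.\tag{C.2}$$

Rounding moves each point by at most $2t_s$, so the pair is a collision at stage $s$.

If $\rho\ge1/(4\chi)$, the distance in (C.2) is at most $4\rho t_s$. Lemma 3 bounds the probability by $(h/\Lambda+12\rho)^k=O(\rho^k)$.

If $\rho<1/(4\chi)$, then (C.2) shows that the collision is unresolved at stage $s$. Put $m=j-s$. The pair is close at stage $j$, so by (B.1) it is an unresolved collision at each of the $\max\{1,m\}$ stages starting with $s$. The noise steps $s,\dots,j-1$ must each keep it close, and by (C.1) noise step $j$ must leave it within $7r$. By Lemmas 2 and 3, the probability is at most

$$\sigma^{\max\{1,m\}}\mu^m(28h^4r/t_j)^k\le\sigma^{\max\{1,m\}}(40h^4)^{k(m+1)}\rho^k\le\rho^k,$$

because $\sigma(40h^4)^{2k}\le1$. $\square$

*Proof of Theorem 3.* Set $w_x=z^{L_x/k}$ and $v_{xy}=(h\pi_{A_{xy}})^{-1/k}$. Lemma 5 gives $E[w_x^k]\le2$. By (B.2) and Lemma 6, $E[v_{xy}^k;\mathcal E]\le(3\tau+1)/h\le1$.

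(a) By (A.1), $(5\Lambda)^{L_x}\le w_x^\gamma$. On $\mathcal E$ we have $w_x\le(hn)^{1/k}$ and $expans_G\le h$. Apply Lemma 7.

(b) Write $A=A_{xy}$, $b=b(x,y)$ and $e=(A-\tau)_+$. The pair is not close at stage $b+A+1$, so (A.3) gives $|f(x)-f(y)|\ge4t_{b+A+1}$. Thus $f$ is injective, and

$$contr_f(x,y)\le K^{A+2}=n^{o(1)}K^A.$$

Since $A\le3\tau$, the definition of $\pi_A$ and (A.1) give $K^A\Lambda^e\le n^{o(1)}v_{xy}$. This proves the first bound. For the second, use $K^\gamma\le Q\Lambda^{1-\gamma}$ to get

$$K^A\le K^{\gamma(\tau+e)}K^{(1-\gamma)A}\le K^{\gamma\tau}Q^e(K^A\Lambda^e)^{1-\gamma}.$$

Here $K^{\gamma\tau}=n^{\gamma/k+o(1)}$, and $Q^e=n^{o(1)}$ by Lemma 6.

(c) Lemma 8 bounds the tail of the contraction. By Lemma 7, $expans_f^k=O(z^{L_x}(1+expans_G)^k)$. On $\{L_x=0\}$ this has bounded expectation. On $\mathcal E\cap\{L_x\ge1\}$ its expectation is $O(h^k/z)=o(1)$, by Lemma 5. Markov's inequality bounds the tail of the expansion.

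(d) With probability $1-o(1)$, $\mathcal E$ holds and $L_x=L_y=0$. By the first statement of Lemma 7, rounding then never moves $x$ or $y$. Apply (A.2). $\square$

## D Moment analysis: proofs of Theorems 1 and 2

*Proof of Theorem 1.* Apply Theorem 3 with $\gamma=1$, and put $f=G$ outside $\mathcal E$. On $\mathcal E$, (a) and (b) bound the distortion of every pair by a number $R=n^{1/k+o(1)}$. Integrating (c) up to $R$ gives $E[dist_f^k;\mathcal E]=O(\log n)$.

By Markov's inequality, with probability at least $0.95$ the event $\mathcal E$ holds and $E_\Pi[dist_f^k]=O(\log n)$. This gives the middle column. The last column follows, for all $q>k$ at once, from

$$\ell_q\text{-}dist^{(\Pi)}(f)\le\big(E_\Pi[dist_f^k]\big)^{1/q}R^{1-k/q}.$$

For the first column we may assume $q_0\ge1$. The law of $expans_G(x,y)$ depends only on $k$ and has no atom at $0$. Hence (d) implies that $dist_f-dist_G\to0$ in probability, uniformly over pairs. On $\mathcal E$ both variables have tails $O(\lambda^{-k})$, so

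$$E\big[\,|dist_f-dist_G|^{q_0};\mathcal E\big]=o(1).$$

With probability $1-o(1)$, the $L_{q_0}(\Pi)$ norm of the difference is therefore $o(1)$. Monotonicity of norms and the triangle inequality give the first column. $\square$

*Proof of Theorem 2.* Apply Theorem 3 with $\gamma=\min\{1,ck/p\}$. By Markov's inequality there is an outcome in $\mathcal E$ with

$$\sum_xw_x^k=O(n),\qquad E_\Pi[w_x^k+w_y^k]=O(1),\qquad E_\Pi[v_{xy}^k]=O(1),\qquad\max v_{xy}=O(n^{2/k}).$$

If $c=1$, then $\min\{w_x,w_y\}^{\gamma p}\le w_x^k$. If $c=2$, it is at most $w_x^kw_y^k$, whose uniform average is $O(1)$. In both cases (a) gives $\ell_p\text{-}expans^{(\Pi)}(f)\le n^{o(1)}$.

Let $Y(v)=\min\{v,n^{\gamma/k}v^{1-\gamma}\}$. By (b) and the bound on $E_\Pi[v_{xy}^k]$,

$$\ell_q\text{-}contr^{(\Pi)}(f)\le n^{o(1)}\sup_{0<v\le O(n^{2/k})}Y(v)\,v^{-k/q}.$$

The function in the supremum is nondecreasing up to $v=n^{1/k}$ and is a constant times a power of $v$ after that. The supremum is therefore

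$$O\big(n^{1/k-1/q}+n^{(2-\gamma)/k-2/q}\big).$$

If $\gamma=1$, the first term dominates. Otherwise $\gamma/k=c/p$, and the second exponent is $2/k-2/q-c/p$. $\square$
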